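# Uniqueness of Scales and Rotations from Incomplete Common Lines in Cryo-EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muller, Duncan, Verbeke and Kileel showed that a rank condition and two families of quadratic equations determine the scaled common lines matrix of $n$ generic cryo-EM images, provided all $\binom n2$ common lines are known. We determine exactly which subsets of the common lines have this property. For $n\ge4$, it is necessary and sufficient that the graph of known pairs be 2-connected, have no nontrivial cut with fewer than three edges, and satisfy a partition inequality. The least possible number of common lines is $\lceil 3n/2\rceil-1$. We also characterize the connected graphs for which the rank condition alone fixes the matrix up to row and column scales. As an application, we find all graphs that can correct a prescribed number of wrong common lines.

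**Impact Statement.** Many common lines detected in cryo-EM data are unreliable, so it matters which of them can be discarded without losing the orientations of the images. This paper answers that question for generic orientations in the noiseless model, with a test that runs in polynomial time. Three well-chosen partners per image are enough, even if no three images have all their mutual common lines available.

## 1. Introduction

Two projection images of one molecule agree along a line in Fourier space. Angular reconstitution [2, 3] recovers the orientations of $n$ images from these common lines. It starts from a triangle of images and attaches each further image by two lines, so it uses $2n-3$ lines in total. Dynerman [4] described the consistent complete sets of common lines by equations and inequalities. Muller, Duncan, Verbeke and Kileel [1] stored the lines in a $2n\times n$ matrix which, when correctly scaled, has rank three and satisfies sparse quadratic equations. Their main guarantee is that these constraints determine the scales when every pair of images has a known and correct common line.

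In this paper the known pairs form an arbitrary graph $G$. Our main result, Theorem 4.2, is a necessary and sufficient condition on $G$ for the constraints of [1] to determine both the scales and the missing blocks. The same condition characterizes the graphs whose common lines determine the rotations. Theorem 4.1 gives the corresponding answer for the rank constraint alone.

To our knowledge, no such characterization was available for common lines. The analogous question in computer vision is the solvability of viewing graphs [5]. The closest result there is due to Pedroni et al. [6], who reduce solvability for affine cameras to a linear system. Theorem 4.1 also rests on a linear system, whereas Theorem 4.2 concerns a nonlinear one.

Our proofs treat the image planes as rigid great circles pinned together on a sphere. Local uniqueness then follows from the planar molecular theorem of Jackson and Jordán [7], in the form given by Katoh and Tanigawa [8]. The work lies in global uniqueness. Global rigidity is well understood for generic planar bar–joint, body–bar and body–hinge frameworks [10–13]. Those results do not apply here, because all pins of one body lie on a great circle. We do borrow three ideas from that literature: the comparison of fields of definition from [14], the removal of a vertex that leaves a rigid remainder from [15], and Hendrickson's argument along a closed flex [9].

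**Advantages.** Compared with the guarantees in [1]:

- The complete graph is replaced by an exact condition, which can hold with $\lceil 3n/2\rceil-1$ edges.
- Complex solutions of the constraints are excluded as well as real ones.
- Wrong common lines are allowed, with sharp bounds (Section 5).
- The component statement [1, Proposition 3.7], checked numerically there for $n\le50$, is proved for every $n\ge3$ (Proposition 3.8).

## 2. Background

We use the Fourier slice model for an asymmetric molecule. A **frame** is a $3\times2$ matrix $U$ with $U^\top U=I$. Frames are real unless called complex, and dot products are always bilinear.

Given frames $U_1,\dots,U_n$, let $\Pi_i$ be the column space of $U_i$ and let $\mathbf v_i$ be the cross product of its columns. Image $i$ has plane $\Pi_i$, viewing direction $\mathbf v_i$ and rotation $R_i=(U_i\ \ \mathbf v_i)^\top$. Two tuples are **congruent** if $U_i'=TU_i$ for all $i$ and one $T\in O(3)$. Congruence accounts for both the global rotation and the handedness ambiguity.

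The **pure common lines matrix** of [1] is the $2n\times n$ matrix $A$ with $2\times1$ blocks $\mathbf a_{ij}=U_i^\top(\mathbf v_i\times\mathbf v_j)$. We have

$$U_i\mathbf a_{ij}=\mathbf v_i\times\mathbf v_j,\qquad \det(\mathbf a_{ij}\ \ \mathbf a_{ik})=\det(\mathbf v_i\ \ \mathbf v_j\ \ \mathbf v_k).\tag{2.1}$$

Detecting the common line of images $i$ and $j$ reveals the pair $(\mathbf a_{ij},\mathbf a_{ji})$ up to one nonzero factor. For a matrix $B$ with blocks $\mathbf b_{ij}$, the constraints of [1] are:

- **(R)** $\operatorname{rank}B\le3$, and $\mathbf b_{ii}=0$ for all $i$.
- **(N)** $\mathbf b_{ij}\cdot\mathbf b_{ij}=\mathbf b_{ji}\cdot\mathbf b_{ji}$ for all $i,j$.
- **(D)** $\det(\mathbf b_{ij}\ \ \mathbf b_{ik})=-\det(\mathbf b_{ji}\ \ \mathbf b_{jk})$ for all distinct $i,j,k$.

Every multiple of a pure matrix satisfies them. The theorem we improve is the following.

**Theorem 2.1** ([1, Theorem 5.1]). *Let $n\ge4$ and let $A$ be a generic pure matrix. Let $\mathbf b_{ij}=\lambda_{ij}\mathbf a_{ij}$ with real $\lambda_{ij}=\lambda_{ji}\ne0$. If $B$ has rank three, then there are scalars $\mu_i,\tau_j$ with $\lambda_{ij}=\mu_i\tau_j$ for $i\neq j$. If $B$ also satisfies* (N) *and* (D)*, it is a multiple of $A$.*

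A tuple of frames is **in general position** if any three viewing directions are linearly independent. A real tuple is **generic** if its entries have transcendence degree $3n$ over $\mathbb Q$. Generic tuples are dense, and the uniqueness properties considered below are semialgebraic. So a property that holds for all generic tuples also holds outside a proper subvariety, which is the meaning of "generic" in [1].

## 3. Constraints on incomplete sets of common lines

### 3.1. The common lines graph

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$, whose edges are the pairs with a known common line.

**Definition 3.1.** A matrix $B$ **matches $A$ on $G$** if, for each $ij\in E$, the pair $(\mathbf b_{ij},\mathbf b_{ji})$ is a nonzero multiple of $(\mathbf a_{ij},\mathbf a_{ji})$.

For a partition $\mathcal P$ of the vertices of a multigraph, let $e(\mathcal P)$ count the edges between different parts. Put

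$$\operatorname{def}(G)=\max_{\mathcal P}\big(3|\mathcal P|-3-2e(\mathcal P)\big)\ge0 .$$

Call the multigraph **strong** if this number is zero. By the theorem of Tutte and Nash-Williams [16], this means that after doubling every edge it contains three edge-disjoint spanning trees. An edge cut is **nontrivial** if both sides have at least two vertices.

**Definition 3.2.** A graph on at least four vertices is **admissible** if:

- **(C1)** it is 2-connected;
- **(C2)** every nontrivial cut has at least three edges;
- **(C3)** $2e(\mathcal P)\ge3|\mathcal P|-2$ whenever $|\mathcal P|\ge2$.

Admissible graphs are strong. Condition (C3) says that the doubled graph retains three edge-disjoint spanning trees after any one edge is deleted. Hence admissibility can be tested in polynomial time.

**Lemma 3.3.** *Let $n\ge4$ and assume* (C1) *and* (C2)*. Then* (C3) *holds if and only if $G-w$ is strong for every vertex $w$ of degree two. It always holds if there are at most two such vertices.*

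*Proof.* Assume (C3). Adjoining $\{w\}$ to a partition of $G-w$ adds one part and two crossing edges, so $G-w$ is strong.

Conversely, let $|\mathcal P|\ge2$. At least two edges leave each part. If at least three leave each part, then $2e(\mathcal P)\ge3|\mathcal P|$. If exactly two leave some part, then by (C2) that part or its complement is a single vertex $w$ of degree two. Either way $\{w\}\in\mathcal P$. Since $G-w$ is strong, $2(e(\mathcal P)-2)\ge3(|\mathcal P|-2)$, which is (C3).

Under the last hypothesis, at most two parts have only two leaving edges. Summing over the parts gives (C3). ∎

Now let $U=(U_i)$ be generic. For $i<j$, let $\mathbf p_{ij}=\mathbf p_{ji}$ be the unit vector along $\mathbf v_i\times\mathbf v_j$. For $i\ne j$, put $\mathbf x_{ij}=U_i^\top\mathbf p_{ij}$. A tuple $U'$ is a **solution on $G$** if

$$U_i'\mathbf x_{ij}=U_j'\mathbf x_{ji}\qquad(ij\in E).\tag{3.1}$$

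Equivalently, $U_i'\mathbf a_{ij}+U_j'\mathbf a_{ji}=0$ on every edge. When $\Pi_i'\ne\Pi_j'$, the kernel of $(U_i'\ \ U_j')$ is a line. Therefore the pure matrix of $U'$ matches $A$ on $G$ exactly when $U'$ is a solution whose adjacent planes are distinct.

We use the following form of the planar molecular theorem ([7]; [8, Theorem 6.6 and its extension to non-minimal graphs]). *For a simple graph and generic $\mathbf v_i$, the linear system*

$$\boldsymbol\omega_i-\boldsymbol\omega_j\in\mathbb R\,(\mathbf v_i\times\mathbf v_j)\qquad(ij\in E)\tag{3.2}$$

*in the unknowns $\boldsymbol\omega_i\in\mathbb R^3$ has a solution space of dimension $3+\operatorname{def}(G)$.* In the language of [8], $\mathbf v_i$ and $\mathbf v_i\times\mathbf v_j$ are homogeneous coordinates of the panels and hinges of a nonparallel realization in the plane.

**Lemma 3.4.** *At a generic tuple, the map $\Phi_G:U\mapsto(\mathbf x_{ij},\mathbf x_{ji})_{ij\in E}$ has rank*
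$$r(G)=3n-3-\operatorname{def}(G).$$
*This is also the transcendence degree of $\Phi_G(U)$ over $\mathbb Q$.*

*Proof.* Give $U_i$ the angular velocity $\boldsymbol\omega_i$ and differentiate $U_i\mathbf x_{ij}=U_j\mathbf x_{ji}$:
$$(\boldsymbol\omega_i-\boldsymbol\omega_j)\times\mathbf p_{ij}+U_i\dot{\mathbf x}_{ij}-U_j\dot{\mathbf x}_{ji}=0 .$$
The last two terms are multiples of the independent vectors $\mathbf v_i\times\mathbf p_{ij}$ and $\mathbf v_j\times\mathbf p_{ij}$. So $\ker d\Phi_G$ is the solution space of (3.2). The coordinates of $\Phi_G$ are algebraic functions over $\mathbb Q$. At a generic point their rank is therefore locally constant and equals the transcendence degree of their values. ∎

### 3.2. The common lines variety

We next reconstruct planes, and then a metric, from a matrix satisfying the constraints. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$.

**Lemma 3.5.** *Let $B\in\mathbb F^{2n\times n}$ satisfy* (R)*. Suppose every block row has rank two and no column is zero.*

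*(a) There are nonzero vectors $\mathbf c_i$ spanning $\mathbb F^3$, and $3\times2$ matrices $W_i$ with column space $\mathbf c_i^\perp$, such that*
$$W_i\mathbf b_{ij}=\mathbf c_i\times\mathbf c_j\quad\text{for all }i,j.\tag{3.3}$$
*The blocks $\mathbf b_{ij},\mathbf b_{ik}$ are independent if and only if $\mathbf c_i,\mathbf c_j,\mathbf c_k$ are.*

*(b) Suppose $W_i=TU_i$ for one matrix $T$ and complex frames $U_i$ with pure matrix $A$. Then $\mathbf b_{ij}=\kappa\tau_i\tau_j\mathbf a_{ij}$ for nonzero scalars $\kappa,\tau_i$.*

*Proof.* (a) Factor $\mathbf b_{ij}=P_i\mathbf c_j$ with $P_i\in\mathbb F^{2\times3}$. Then $P_i$ has rank two and its kernel is spanned by $\mathbf c_i\ne0$. This gives the independence criterion, and hence the $\mathbf c_i$ span. The map $\mathbf z\mapsto\mathbf c_i\times\mathbf z$ has the same kernel as $P_i$ and has image $\mathbf c_i^\perp$. So it equals $W_iP_i$ for a unique $W_i$.

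(b) The column spaces of the $W_i$ span, so $T$ is invertible. Moreover $T^\top\mathbf c_i=\tau_i\mathbf v_i$ with $\tau_i\neq0$. Hence $\mathbf c_i\times\mathbf c_j=\tau_i\tau_j(\det T)^{-1}T(\mathbf v_i\times\mathbf v_j)$. Now compare (2.1) with (3.3). ∎

**Lemma 3.6.** *Let $A$ be the pure matrix of $n\ge3$ complex frames in general position. Suppose $B$ satisfies* (D)*, matches $A$ on a connected graph, and has $\mathbf b_{ij}=\mu_i\tau_j\mathbf a_{ij}$ for all $i,j$. Then $B$ is a multiple of $A$.*

*Proof.* On an edge $ij$ we have $\mu_i\tau_j=\mu_j\tau_i\ne0$, so all the scalars are nonzero. For a third index $k$, (D) gives $\mu_i^2\tau_j\tau_k=\mu_j^2\tau_i\tau_k$. Thus $\mu_i=\mu_j$ and $\tau_i=\tau_j$ along every edge. ∎

Define
$$\Gamma(B)=\begin{pmatrix}\mathbf b_{12}\cdot\mathbf b_{12}&-\mathbf b_{21}\cdot\mathbf b_{23}&-\mathbf b_{12}\cdot\mathbf b_{13}\\-\mathbf b_{21}\cdot\mathbf b_{23}&\mathbf b_{23}\cdot\mathbf b_{23}&-\mathbf b_{31}\cdot\mathbf b_{32}\\-\mathbf b_{12}\cdot\mathbf b_{13}&-\mathbf b_{31}\cdot\mathbf b_{32}&\mathbf b_{31}\cdot\mathbf b_{31}\end{pmatrix}.$$

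**Lemma 3.7.** *In Lemma 3.5, suppose also that* (N) *holds and that $\mathbf c_1,\mathbf c_2,\mathbf c_3$ are independent. Let $H$ be the symmetric form with Gram matrix $\Gamma(B)$ in the basis $\mathbf c_1\times\mathbf c_2,\ \mathbf c_2\times\mathbf c_3,\ \mathbf c_3\times\mathbf c_1$. Call an index $i$ **good** if $W_i^\top HW_i=I$. Then $1,2,3$ are good. For every $i$ and every good $j$,*
$$(W_i\mathbf b_{ij})^\top H(W_i\mathbf b_{ij})=\mathbf b_{ij}\cdot\mathbf b_{ij}.\tag{3.4}$$
*If three good indices $j$ give pairwise independent blocks $\mathbf b_{ij}$, then $i$ is good.*

*Proof.* By (3.3), (N) and the definition of $\Gamma$, the forms $W_1^\top HW_1$ and $I$ have the same Gram matrix in the basis $\mathbf b_{12},\mathbf b_{13}$. The indices $2$ and $3$ are treated in the same way. Equation (3.4) follows from $W_i\mathbf b_{ij}=-W_j\mathbf b_{ji}$ and (N). Finally, a binary quadratic form that vanishes in three directions is zero. ∎

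**Proposition 3.8.** *Let $n\ge3$. Suppose a real matrix $B$ satisfies* (R)*,* (N) *and* (D)*, with all determinants in* (D) *nonzero. Then $B$ is a real multiple of a pure matrix if and only if $\det\Gamma(B)>0$. Moreover, the Zariski closure of the multiples of pure matrices is an irreducible component of the variety defined by* (R)*,* (N) *and* (D)*.*

*Proof.* For a multiple of a pure matrix, $\Gamma(B)$ is the Gram matrix of three independent real vectors, so its determinant is positive.

Suppose next that $\det\Gamma(B)\ne0$. Every index is good by Lemma 3.7. Write $H=Z^\top Z$ over $\mathbb C$. The $ZW_i$ are complex frames, and by Lemmas 3.5(b) and 3.6, $B$ is a multiple of their pure matrix. Since $H$ is positive definite on $\mathbf c_1^\perp$, it is positive definite when $\det\Gamma(B)>0$. In that case $Z$ can be taken real.

The real frames are Zariski dense in the complex ones. So the irreducible closure in the statement contains the nonempty Zariski open subset of the variety where $\det\Gamma$ and the determinants in (D) are nonzero. It is therefore a component. ∎

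The inequality $\det\Gamma(B)>0$ is the spherical triangle condition of [4]. Here it is needed for only one triple.

## 4. Recovery of scales and rotations

### 4.1. The rank constraint

Consider the linear system

$$\mathbf y_i\cdot\mathbf a_{ij}+\mathbf y_j\cdot\mathbf a_{ji}=0\qquad(ij\in E),\qquad\mathbf y_i\in\mathbb F^2.\tag{4.1}$$

It can be written down from the unscaled common lines. Its **trivial** solutions are $\mathbf y_i=U_i^\top\boldsymbol\omega$ with $\boldsymbol\omega\in\mathbb F^3$.

For the complete graph on $n\ge3$ frames in general position, every solution is trivial. Indeed, after subtracting a trivial solution we may assume $\mathbf y_i\cdot\mathbf a_{ij}=0$ for $ij=12,23,31$. Then $\mathbf y_1=\mathbf y_2=\mathbf y_3=0$. Every other $\mathbf y_k$ is orthogonal to both $\mathbf a_{k1}$ and $\mathbf a_{k2}$, so it vanishes too.

**Theorem 4.1.** *Let $G$ be connected, let $n\ge3$, and let $A$ come from real frames in general position. For matrices over either $\mathbb R$ or $\mathbb C$, the following are equivalent.*

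1. *Every $B$ that satisfies* (R) *and matches $A$ on $G$ has the form $\mathbf b_{ij}=\mu_i\tau_j\mathbf a_{ij}$ for all $i,j$.*
2. *Every $B$ that satisfies* (R) *and* (D) *and matches $A$ on $G$ is a multiple of $A$.*
3. *System* (4.1) *has only trivial solutions.*

*For generic $A$, they hold if and only if $G$ has a spanning Laman subgraph, that is, one with $2n-3$ edges and at most $2m-3$ edges on any $m\ge2$ vertices.*

*Proof.* Lemma 3.6 gives (1)⇒(2).

(2)⇒(3). Let $\mathbf y$ be a real solution. Fix a nonzero $\mathbf z\in\mathbb R^3$ and put $W_i=U_i+\varepsilon\mathbf z\mathbf y_i^\top$, with columns $\mathbf w_{i1},\mathbf w_{i2}$. Define
$$\mathbf c_i=\mathbf w_{i1}\times\mathbf w_{i2},\qquad \mathbf b_{ij}=(-\mathbf w_{i2}\cdot\mathbf c_j,\ \mathbf w_{i1}\cdot\mathbf c_j)^\top .$$
Then (R) and (3.3) hold. So does (D), because $\det(\mathbf b_{ij}\ \mathbf b_{ik})=\det(\mathbf c_i\ \mathbf c_j\ \mathbf c_k)$. For small $\varepsilon\ne0$ and $ij\in E$, both $(\mathbf a_{ij},\mathbf a_{ji})$ and $(\mathbf b_{ij},\mathbf b_{ji})$ span the kernel of $(W_i\ \ W_j)$. By (2), $B$ is a nonzero multiple of $A$. Then (3.3) shows that $\mathbf y$ solves (4.1) on the complete graph, so it is trivial.

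(3)⇒(1). A vertex of degree one would support a nontrivial solution, so every degree is at least two. Lemma 3.5 therefore applies to $B$. By (3.3), each of the three rows of $(W_1\ \cdots\ W_n)$ solves (4.1). Hence $W_i=TU_i$ for one $T$, and Lemma 3.5(b) gives (1).

Finally, substitute $\dot{\mathbf v}_i=(U_i\mathbf y_i)\times\mathbf v_i$, which ranges over the tangent plane of the sphere at $\mathbf v_i$. System (4.1) becomes $\dot{\mathbf v}_i\cdot\mathbf v_j+\mathbf v_i\cdot\dot{\mathbf v}_j=0$, and the trivial solutions become infinitesimal rotations. Thus (3) is infinitesimal rigidity of the spherical bar framework $(G,\mathbf v)$. Central projection preserves infinitesimal rigidity (see [17]), and a generic planar framework is infinitesimally rigid exactly when its graph has a spanning Laman subgraph [18]. ∎

For the complete graph, this gives Theorem 2.1 under the explicit hypothesis of general position, and also for $n=3$.

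### 4.2. The full set of constraints

Without (N), at least $2n-3$ common lines are needed. Our main result shows what (N) adds.

**Theorem 4.2.** *Let $n\ge4$, let $U$ be generic with pure matrix $A$, and let $G$ be any graph on the $n$ images. The following are equivalent.*

1. *Every complex matrix that satisfies* (R)*,* (N) *and* (D) *and matches $A$ on $G$ is a multiple of $A$.*
2. *Every real matrix with these properties is a multiple of $A$.*
3. *Every tuple of real frames whose pure matrix matches $A$ on $G$ is congruent to $U$.*
4. *$G$ is admissible.*

*If $G$ is not admissible, then* (3) *has a counterexample with pairwise distinct planes.*

*Proof.* See Appendix A. ∎

**Corollary 4.3.** *For $n\ge4$, the least number of common lines that determine a generic pure matrix up to scale is $\lceil3n/2\rceil-1$. The same holds for determining the frames up to congruence.*

*Proof.* Condition (C3) for the partition into singletons gives $2|E|\ge3n-2$.

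For $n=4$, take $K_4$ minus an edge. For odd $n\ge5$, subdivide one edge of a 3-connected cubic graph on $n-1$ vertices. For even $n\ge6$, subdivide two different edges of such a graph on $n-2$ vertices. One may use $K_4$ and the prisms as the cubic graphs.

Each resulting graph is 2-connected and has $\lceil3n/2\rceil-1$ edges. Condition (C2) is immediate for $n=4$. In the other cases, a cut separating two original vertices has at least three edges, and a cut isolating both new vertices has four. Lemma 3.3 gives (C3). ∎

**Example.** Every 3-connected graph is admissible. The Petersen graph determines ten generic orientations from 15 common lines. It has no triangle from which to start angular reconstitution, and too few edges for Theorem 4.1.

The graph $K_{2,3}$ is strong and satisfies (C1) and (C2), but it fails (C3). Its common lines determine the orientations locally but not globally.

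Two copies of $K_4$ sharing one vertex form a 3-edge-connected graph that fails (C1). Either copy can be reflected in the shared image plane.

## 5. Application: Incorrect and heterogeneous common lines

Suppose each edge of $G$ carries a recorded pair of unit vectors $(\widehat{\mathbf a}_{ij},\widehat{\mathbf a}_{ji})$. A matrix $B$ **fits** the edge if $(\mathbf b_{ij},\mathbf b_{ji})$ is a nonzero multiple of this pair. We say that $G$ **corrects $k$ errors** if the following holds for generic $A$ and all recorded data. Whenever $A$ and a matrix $B$ satisfying (R), (N) and (D) each fit all but at most $k$ edges, $B$ is a multiple of $A$.

**Theorem 5.1.** *Let $k\ge1$ and $n\ge4$. Then $G$ corrects $k$ errors if and only if*

*(a) $G-w$ is $(2k+1)$-edge-connected for every vertex $w$, and*

*(b) every nontrivial cut has at least $2k+3$ edges.*

*Such a graph exists exactly when $n\ge2k+3$, and then its least possible number of edges is $(k+1)n$.*

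*Proof.* We first show that $G$ corrects $k$ errors exactly when $G-F$ is admissible for every set $F$ of at most $2k$ edges. Two matrices as in the definition match outside such a set, so Theorem 4.2 gives sufficiency. If $G-F$ is not admissible, that theorem gives a noncongruent tuple with distinct planes whose pure matrix $A'$ matches $A$ on $G-F$. This $A'$ is not a multiple of $A$, as shown in the proof of (2)⇒(3) in Appendix A.3. Split $F$ into two sets of size at most $k$. Record the lines of $A'$ on the first set and those of $A$ elsewhere. Each matrix then misses at most $k$ edges.

Conditions (C1) and (C2) for all the graphs $G-F$ are equivalent to (a) and (b), respectively. Condition (a) forces every degree to be at least $2k+2$. So a vertex of degree two in $G-F$ requires $|F|=2k\ge2$ and meets every edge of $F$. There is at most one such vertex, and Lemma 3.3 gives (C3).

The degree bound gives $n\ge2k+3$ and $|E|\ge(k+1)n$. For equality, arrange the vertices in a cycle and join those at distance at most $k+1$. This graph is $(2k+2)$-connected [19], so (a) holds. Every edge lies in a triangle, so a nontrivial cut contains two edges with a common end $w$. It also contains a cut of $G-w$, which gives (b). ∎

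In the heterogeneous model of [1], images of different molecules produce random lines. Errors of this kind can be far more numerous.

**Theorem 5.2.** *Fix generic frames and a set $F\subseteq E$. Record the correct lines outside $F$, and draw those on $F$ from a density on $(S^1\times S^1)^F$. With probability one, an admissible subgraph can be fitted by a pure matrix if and only if it contains no edge of $F$.*

*Proof.* Almost surely the random lines have transcendence degree $2|F|$ over $\mathbb Q(U)$. Let $G_1$ be an admissible subgraph on $m$ vertices containing an edge $f\in F$. By (C3), $\operatorname{def}(G_1-f)\le1$. One edge raises the rank $r$ of Lemma 3.4 by at most two. So the data on $G_1$ have transcendence degree
$$r(G_1-F)+2|E(G_1)\cap F|\ \ge\ r(G_1-f)+2\ \ge\ 3m-2 .$$
Data fitted by a pure matrix are algebraic over the relative rotations of $m$ frames. Their transcendence degree is at most $3m-3$, so no pure matrix fits $G_1$. The converse is clear. ∎

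If $F$ contains all edges between different molecules, every consistent admissible subgraph therefore lies within one class. If the correct edges form an admissible spanning graph, the data determine $A$ up to scale without knowledge of $F$, however large $F$ is.

## 6. Conclusion

We have found the exact range of validity of the uniqueness theorem of [1] when common lines are missing. On connected graphs, the rank constraint is governed by Laman's condition. The full set of constraints succeeds on the larger class of admissible graphs, and outside that class the generic data themselves are ambiguous.

These results concern exact data. When $G$ has a spanning Laman subgraph, reconstruction reduces to the linear system (4.1). We do not know an efficient reconstruction algorithm for all admissible graphs. Quantitative stability on sparse graphs, and the corresponding questions for symmetric molecules, are not addressed here.

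## Appendix A. Proof of Theorem 4.2

Throughout, $U$ is generic. Primes denote objects attached to a second tuple $U'$. We write $\sigma_i$ for the reflection in $\Pi_i$.

### A.1. Uniqueness among complex frames

Fix a complex solution $U'$ on $G$ whose adjacent planes are distinct.

**Proposition A.1.** *If $G$ is admissible, then $U_i'=TU_i$ for all $i$ and one complex orthogonal matrix $T$.*

For nonempty $S\subseteq V$, let $K_S\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $R_iR_j^\top$ for $i,j\in S$. Define $K_S'$ in the same way from $U'$. Then
$$\operatorname{trdeg}K_S'\le3|S|-3=\operatorname{trdeg}K_S .$$
Call $S$ **tight** if $K_S=K_S'$. By this inequality, it suffices that $K_S\subseteq K_S'$. Singletons are tight.

If $ij$ is an edge inside $S$, then $\mathbf x_{ij}$ and $\mathbf x_{ji}$ have entries in $K_S\cap K_S'$. Indeed, they are unit vectors and $(\mathbf x_{ij},-\mathbf x_{ji})$ spans the kernel of $R_i'(U_i'\ \ U_j')$. The same holds without primes.

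Put $M_{ij}=U_i^\top U_j$, the upper left block of $R_iR_j^\top$. Call an edge $ij$ **preserved** if $M_{ij}'=M_{ij}$. The plan is to build large tight sets and then find preserved edges between them.

**Lemma A.2.** *Let $S$ be the union of disjoint tight sets $S_1,\dots,S_m$. If contracting these sets in $G[S]$ gives a strong multigraph, then $S$ is tight.*

*Proof.* Let $L$ be the algebraic closure of the field generated by the $K_{S_h}$ and by the vectors $\mathbf x_{ij},\mathbf x_{ji}$ on the edges of $G[S]$. Then $L\subseteq K_S\cap K_S'$.

Add two auxiliary vertices to each $S_h$, with frames that keep the whole tuple generic. Let $G^+$ consist of $G[S]$ together with a complete graph on each enlarged set. Complete graphs on at least three vertices are strong. Combining the three spanning trees in each doubled complete graph with those of the doubled contraction shows that $G^+$ is strong. By Lemma 3.4, its common lines have transcendence degree $3(|S|+2m)-3$.

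These lines become algebraic over $L$ once we adjoin, for each auxiliary vertex, its rotation relative to one original vertex of its set. This adds at most $6m$ to the transcendence degree. Hence $\operatorname{trdeg}L\ge3|S|-3$, and so $K_S=L\subseteq K_S'$. ∎

**Lemma A.3.** *Let $S,C$ be disjoint tight sets. Let $ik$ and $jl$ be distinct edges with $i,j\in S$ and $k,l\in C$. Then $M_{ij}'=\epsilon M_{ij}$ and $M_{kl}'=\epsilon M_{kl}$ for one sign $\epsilon$. If the edges share an end, then $\epsilon=1$.*

*Proof.* By symmetry assume $i\ne j$. Let $K$ be the algebraic closure of $K_SK_C$. It contains the entries of $M_{ij},M_{ij}',M_{kl},M_{kl}'$, and it has transcendence degree at most $3|S\cup C|-6$. Write
$$\mathbf s_1=\mathbf x_{ik},\quad\mathbf s_2=\mathbf x_{jl},\quad\mathbf u_1=\mathbf x_{ki},\quad\mathbf u_2=\mathbf x_{lj}.$$
Taking the dot product of the two equations (3.1), for $U$ and for $U'$, gives
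$$\phi:=\mathbf s_1^\top M_{ij}\mathbf s_2=\mathbf u_1^\top M_{kl}\mathbf u_2,\qquad\phi':=\mathbf s_1^\top M_{ij}'\mathbf s_2=\mathbf u_1^\top M_{kl}'\mathbf u_2.\tag{A.1}$$

*Step 1: any three of the four vectors are independent generic points of the circle over $K$.* The vectors $\mathbf p_{ik}$ and $\mathbf p_{jl}$ are linearly independent. Their images under $R_i$ are $(\mathbf s_1,0)$ and $R_iR_j^\top(\mathbf s_2,0)$. Their images under $R_k$ are $(\mathbf u_1,0)$ and $R_kR_l^\top(\mathbf u_2,0)$. The rotation $R_iR_k^\top$ sends the second pair to the first, and likewise their cross products. So it is defined over $K(\mathbf s_1,\mathbf s_2,\mathbf u_1,\mathbf u_2)$, and $K_{S\cup C}$ is algebraic over this field. The four vectors therefore have transcendence degree at least three over $K$.

The matrices $M_{ij}$ and $M_{kl}$ are invertible, since $\det M_{ij}=\mathbf v_i\cdot\mathbf v_j$. By the first equation of (A.1), each of the four vectors lies on a line defined over $K$ and the other three. It also lies on the unit circle, so it is algebraic over them. This proves Step 1.

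*Step 2: $M_{ij}'$ is a multiple of $M_{ij}$.* Both $\phi$ and $\phi'$ lie in $K(\mathbf s_1,\mathbf s_2)\cap K(\mathbf u_1,\mathbf u_2)$. If they were algebraically independent over $K$, all four vectors would be algebraic over $K(\phi,\phi')$, contradicting Step 1. So they satisfy a nonzero polynomial relation over $K$. By Step 1, this relation holds identically when $\mathbf s_1,\mathbf s_2$ range over the complex circle.

Let $t=\mathbf v_i\cdot\mathbf v_j$, so $t\ne\pm1$. In the positively oriented orthonormal bases beginning with $\mathbf x_{ij}$ and $\mathbf x_{ji}$, the matrix $M_{ij}$ is $\operatorname{diag}(1,t)$. Let $\alpha,\beta$ be the angles of $\mathbf s_1,\mathbf s_2$ in these bases, and put $\xi=\alpha-\beta$ and $\eta=\alpha+\beta$. As functions,
$$\phi=\tfrac{1+t}2\cos\xi+\tfrac{1-t}2\cos\eta,\qquad\phi'=g(\xi)+h(\eta),$$
where $g$ and $h$ are linear combinations of cosine and sine. The polynomial relation forces the Jacobian of $(\phi,\phi')$ to vanish, so
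$$\frac{dg/d\xi}{(1+t)\sin\xi}=\frac{dh/d\eta}{(1-t)\sin\eta}.$$
Both sides must be constant. Since $g$ and $h$ have no constant term, $\phi'=\kappa\phi$ as functions. Thus $M_{ij}'=\kappa M_{ij}$, and $\kappa\in K$.

*Step 3: $\kappa=\pm1$.* By (A.1), $\mathbf u_1^\top(M_{kl}'-\kappa M_{kl})\mathbf u_2=0$. Step 1 then gives $M_{kl}'=\kappa M_{kl}$. If $k=l$, both matrices are $I$, so $\kappa=1$.

Suppose $k\ne l$. The matrix $I-M_{ij}'^\top M_{ij}'=U_j'^\top\mathbf v_i'\mathbf v_i'^\top U_j'$ is singular. Hence
$$(1-\kappa^2)\big(1-\kappa^2(\mathbf v_i\cdot\mathbf v_j)^2\big)=0 .$$
The same equation holds with $k,l$ in place of $i,j$. By genericity $(\mathbf v_i\cdot\mathbf v_j)^2\ne(\mathbf v_k\cdot\mathbf v_l)^2$, so $\kappa^2=1$. ∎

**Lemma A.4.** *Suppose two disjoint tight sets are joined by two edges with a common end, or by at least three edges. Then some edge between them is preserved.*

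*Proof.* Suppose first that the edges are $ik$ and $jk$. Lemma A.3 gives $M_{ij}'=M_{ij}$. By (3.1),
$$M_{ik}\,(\mathbf x_{ki}\ \ \mathbf x_{kj})=(\mathbf x_{ik}\ \ M_{ij}\mathbf x_{jk}),$$
and the same holds with $M'$ in place of $M$. Since $\mathbf x_{ki},\mathbf x_{kj}$ are independent, $ik$ is preserved.

Otherwise there are three disjoint edges. Label them $14,25,36$, with $1,2,3$ in the same set. Lemma A.3 gives a sign $\epsilon_{12},\epsilon_{13},\epsilon_{23}$ for each pair of these edges. For this argument only, multiply $U_2',U_5'$ by $\epsilon_{12}$ and $U_3',U_6'$ by $\epsilon_{13}$. This keeps the three edge equations and $M_{14}'$, and it makes $\epsilon_{12}=\epsilon_{13}=1$.

The matrix $M_{23}'-M_{21}'M_{13}'=U_2'^\top\mathbf v_1'\mathbf v_1'^\top U_3'$ is singular. If $\epsilon_{23}=-1$, then $M_{23}+M_{21}M_{13}$ is singular. This is false for generic frames, because that matrix equals $2I$ when the three frames coincide. So all three signs are $1$.

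Put $P=(U_1\mathbf x_{14}\ \ U_2\mathbf x_{25}\ \ U_3\mathbf x_{36})$, and define $P'$ likewise from $U'$. By (3.1), the columns can also be written using the frames $4,5,6$. Therefore
$$P'^\top P'=P^\top P,\qquad P'^\top U_1'=P^\top U_1,\qquad P'^\top U_4'=P^\top U_4 .$$
The matrix $P$ is invertible by genericity, and hence so is $P'$. Now $M_{14}=U_1^\top P(P^\top P)^{-1}P^\top U_4$, and the same formula holds with primes. Thus $14$ is preserved. ∎

*Proof of Proposition A.1.* Consider the connected components of the spanning subgraph of preserved edges. The entries of $R_iR_j^\top$ are algebraic over those of $M_{ij}$, because its rows and columns are unit vectors. Multiplying along paths shows that every component is tight.

If $w$ has degree two, then $G-w$ is strong by Lemma 3.3. So $V\setminus\{w\}$ is tight by Lemma A.2, and an edge at $w$ is preserved by Lemma A.4.

Suppose there are at least two components, and contract each of them in $G$. By (C1) and (C2), every cut of $G$ with fewer than three edges isolates a vertex of degree two. Such a cut contains a preserved edge. The contracted multigraph is therefore 3-edge-connected.

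Delete edges from it until its edge-connectivity is exactly three, and take a cut of three edges. Partition one side into $m$ parts, with $e$ edges between them. Counting the edges that leave each part gives $2e+3\ge3m$. So both sides are strong, and by Lemma A.2 the corresponding subsets of $V$ are tight. Lemma A.4 then gives a preserved edge between different components, a contradiction.

Hence there is a spanning tree $\mathcal T$ of preserved edges. For a tree edge $f=ij$, the matrices $(U_i\ \ U_j)$ and $(U_i'\ \ U_j')$ have the same Gram matrix, of rank three. So a unique complex orthogonal matrix $T_f$ sends the first to the second. If tree edges $f,g$ meet at $i$, then $T_f^{-1}T_g$ fixes $\Pi_i$ pointwise, and so equals $I$ or $\sigma_i$.

Let $kl$ be an edge outside $\mathcal T$, and let $f_1,\dots,f_m$ be the tree path from $k$ to $l$. Then $Q=T_{f_1}^{-1}T_{f_m}$ is the product of the reflections $\sigma_i$ at those interior vertices where $T_f$ changes. By (3.1), $Q$ fixes $\mathbf v_k\times\mathbf v_l$. This is a polynomial equation over $\mathbb Q$ in a generic tuple, so it holds for all tuples. Since $\mathbf v_k,\mathbf v_l$ do not occur in $Q$, the product is identically $I$. A nonempty product changes when one factor is varied alone, so the product is empty. Thus $T_f$ is constant along the path.

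Finally, fix a vertex $i$. Since $G-i$ is connected, the components of $\mathcal T-i$ are connected to one another by non-tree edges. The previous paragraph shows that all tree edges at $i$ have the same $T_f$. So $T_f$ is constant on $\mathcal T$. ∎

### A.2. Sufficiency: (4) implies (1)

Let $G$ be admissible, and let a complex matrix $B$ satisfy (R), (N) and (D) and match $A$ on $G$. Every degree is at least two, so Lemma 3.5 applies. We must show that the $W_i$ are frames for some nondegenerate metric.

Regard the $\mathbf c_i$ as points of the projective plane. By (2.1) and Lemma 3.5(a), the points of the neighbours of $i$ differ from $\mathbf c_i$ and lie on distinct lines through $\mathbf c_i$.

We claim that some four of the points have no three collinear. Otherwise, choose a triangle among them. Every other point lies on a side of the triangle. Two non-vertex points on different sides would form such a quadruple together with two of the vertices. So all the points lie in $\ell\cup\{q\}$ for a line $\ell$ and a point $q$. Every vertex of $G$ whose point is on $\ell$ then has degree two and has a neighbour on $\ell$. Two adjacent vertices of degree two violate (C2), and the claim follows.

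Relabel so that the four points are $\mathbf c_1,\dots,\mathbf c_4$, and take $H$ from Lemma 3.7. The indices $1,\dots,4$ are good. Any point is joined to these four by at least three distinct lines, unless it is the intersection of two opposite sides of their quadrangle. So an index can fail to be good only if its point is such an intersection.

Replace $W_i$ by $ZW_i$ and $H$ by $Z^{-\top}HZ^{-1}$, with $Z\in GL_3(\mathbb C)$. This preserves goodness, equation (3.4), and the relations $W_i\mathbf b_{ij}=-W_j\mathbf b_{ji}$. Choose $Z$ so that the column spaces of $W_1,\dots,W_4$ are defined over $\mathbb Q$. Then rescale $Z$ so that one entry of $H$ is $1$. Now $\mathbb Q(H)$ has transcendence degree at most five, and at most four if $H$ is singular. Over $\mathbb Q(H)$, each $W_i$ contributes as follows.

- For $i\le4$, the matrix $W_i$ is an $H$-orthonormal basis of a rational plane. It contributes at most one.
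- Any other good $W_i$ lies on the variety $W^\top HW=I$. The three defining equations have independent differentials, as the variations $\dot W=WS$ with $S$ symmetric show. So $W_i$ contributes at most three.
- Suppose $i$ is not good, say with $\mathbf c_i$ on the lines $\mathbf c_1\mathbf c_2$ and $\mathbf c_3\mathbf c_4$. Then $W_i\mathbf b_{i1}$ spans the intersection of the first two rational planes, and $W_i\mathbf b_{i3}$ spans that of the last two. Choose rational generators $\mathbf z_1,\mathbf z_2$ of these lines and write $\mathbf z_h=W_i\mathbf y_h$. By (3.4), $\mathbf y_h\cdot\mathbf y_h=\mathbf z_h^\top H\mathbf z_h$. So $W_i=(\mathbf z_1\ \mathbf z_2)(\mathbf y_1\ \mathbf y_2)^{-1}$ contributes at most two.

Altogether,
$$\operatorname{trdeg}\mathbb Q(W_1,\dots,W_n)\le5+4+3(n-4)=3n-3,$$
and the inequality is strict if $H$ is singular or some index is not good.

On each edge, however, $(\mathbf x_{ij},-\mathbf x_{ji})$ spans the kernel of $(W_i\ \ W_j)$. So $\Phi_G(U)$ is algebraic over this field. Since $G$ is strong, $\Phi_G(U)$ has transcendence degree $3n-3$ by Lemma 3.4. Hence $H$ is nonsingular and all indices are good.

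Write $H=Z_0^\top Z_0$. The matrices $Z_0W_i$ are complex frames, and they form a solution on $G$ with distinct adjacent planes. By Proposition A.1, the original $W_i$ equal $TU_i$ for one matrix $T$. Lemmas 3.5(b) and 3.6 show that $B$ is a multiple of $A$. ∎

### A.3. The remaining implications

The implication (1)⇒(2) is immediate.

For (2)⇒(3), suppose the pure matrix of a real tuple $U'$ is a nonzero multiple of $A$. The rows of $(U_1'\ \cdots\ U_n')$ then solve (4.1) on the complete graph, so $U_i'=TU_i$ for one real $T$. The quadratic form $T^\top T-I$ vanishes on three distinct planes, so it is zero. Thus $U'$ is congruent to $U$.

For (3)⇒(4), we first rule out degenerate solutions.

**Lemma A.5.** *Let $U'$ be a real solution on a graph $G$.*

*(a) The planes $\Pi_i'$ cannot all coincide along a cycle of $G$.*

*(b) If $G$ is strong, the planes $\Pi_i'$ are pairwise distinct.*

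*Proof.* (a) The vectors $\mathbf p_{ij}$ along a cycle of length $m$ form a spherical polygon. They determine the $m$ viewing directions up to sign, so they have transcendence degree $2m$ and the polygon is generic. Its side lengths $\theta_1,\dots,\theta_m$ have independent differentials, because the two sides at each corner have independent directions. Hence the numbers $\cos\theta_h$ are algebraically independent.

By (3.1), the vectors $U_i'\mathbf x_{ij}$ form a polygon with the same side lengths. If it lay on a great circle, some signed sum of the $\theta_h$ would belong to $2\pi\mathbb Z$. This contradicts algebraic independence.

(b) Let $F$ be the set of edges whose two planes coincide. It is a forest by (a). Rotate so that $R_1'=I$, and root each tree of $(V,F)$, taking vertex $1$ as a root. Given its parent's frame, the frame of a non-root has only one parameter. So $\operatorname{trdeg}\mathbb Q(U')\le3n-3-2|F|$.

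For an edge outside $F$, the pair $(\mathbf x_{ij},\mathbf x_{ji})$ is algebraic over $\mathbb Q(U')$. For an edge in $F$ it adds at most one to the transcendence degree, since $\mathbf x_{ji}=U_j'^\top U_i'\mathbf x_{ij}$. By Lemma 3.4,
$$3n-3\le\operatorname{trdeg}\mathbb Q(U')+|F|\le3n-3-|F| .$$
So $F$ is empty and $\mathbb Q(U')$ has transcendence degree $3n-3$. This excludes any coincidence of two planes. ∎

Assume now that $G$ is not admissible. We construct a real solution with pairwise distinct planes that is not congruent to $U$. This proves both (3)⇒(4) and the last assertion of the theorem.

*Case 1: $G$ is not strong.* By Lemma 3.4 and the constant rank theorem, the fibre of $\Phi_G$ near $U$ has dimension greater than three. The congruence class of $U$ has dimension three, so a suitable solution exists near $U$.

In the remaining cases $G$ is strong, and so every cut has at least two edges. By Lemma A.5(b), it is enough to find any noncongruent real solution.

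*Case 2: (C1) fails.* Let $w$ be a cut vertex. Apply $\sigma_w$ to the frames of one component of $G-w$. The result is a solution different from $U$. At least two frames are unchanged, so it is not congruent to $U$.

*Case 3: (C2) fails.* Take a nontrivial cut consisting of two edges $ik$ and $jl$. Reflect the frames on one side in the plane spanned by $\mathbf p_{ik}$ and $\mathbf p_{jl}$. This gives a solution. Each side has at least two distinct planes, so the solution is not congruent to $U$.

*Case 4: (C1) and (C2) hold, and (C3) fails.* We adapt the argument of [9]. By Lemma 3.3, there is a vertex $w$ of degree two such that $G-w$ is not strong. Let $i,j$ be its neighbours. Let $X$ be the compact real algebraic set of solutions on $G-w$ with $U_i'=U_i$. We also write $U$ for its restriction to $G-w$. Define
$$f(U')=(U_i'\mathbf x_{iw})\cdot(U_j'\mathbf x_{jw}).$$
If $f(U')=f(U)=\mathbf x_{wi}\cdot\mathbf x_{wj}$, then
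$$U_w'=(U_i'\mathbf x_{iw}\ \ U_j'\mathbf x_{jw})(\mathbf x_{wi}\ \ \mathbf x_{wj})^{-1}$$
is a frame, and it extends $U'$ to a solution on $G$. The only points of $X$ congruent to $U$ are $U$ and $\sigma_iU$. So we need a third point of $X$ at which $f$ takes the value $f(U)$.

Near $U$, the set $X$ is a manifold of positive dimension by Lemma 3.4. Its tangent vectors are the solutions of (3.2) on $G-w$ with $\boldsymbol\omega_i=0$. On such a vector, $df=\mathbf p_{iw}\cdot(\boldsymbol\omega_j\times\mathbf p_{jw})$. If this vanishes, then $\boldsymbol\omega_j=\alpha\mathbf p_{iw}+\beta\mathbf p_{jw}$ for some $\alpha,\beta$. Setting $\boldsymbol\omega_w=\alpha\mathbf p_{iw}$ extends the vector to a solution of (3.2) on $G$. As $G$ is strong, this solution is constant, hence zero. So $df$ is injective. Near $U$, the set $X$ is therefore a semialgebraic arc $\gamma$ on which $f$ is strictly monotone.

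Since $G$ is strong, $G-w$ has at least $(3n-7)/2>n-2$ edges, and so it contains a cycle. The reflection $\sigma_i$ acts on $X$ and preserves $f$. A fixed point would have all its planes equal to $\Pi_i$, so the action is free by Lemma A.5(a).

Let $Y\subseteq X$ be the real Zariski closure of $\gamma\cup\sigma_i\gamma$. It is a compact, $\sigma_i$-invariant real algebraic curve. An even number of half-branches meet at each point of a real algebraic curve [20, §9.5]. Thus $Y/\sigma_i$ is a finite topological graph with all degrees even, and each of its edges lies on a simple closed curve.

Take such a curve through the class of $U$. Near that class it follows $\gamma$, so $f$ exceeds $f(U)$ on one side and is smaller on the other. By the intermediate value theorem, $f$ equals $f(U)$ at another point of the closed curve. Any lift of that point to $X$ differs from both $U$ and $\sigma_iU$, as required. This completes the proof of Theorem 4.2. ∎
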